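\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{On the number of graphs supporting solutions to generic multi-marginal optimal transport problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Monge--Kantorovich problem with $n$ marginals on compact manifolds, with no twist or signature condition on the cost. Fix the marginals, and assume that the first is absolutely continuous and lives on a manifold of the largest dimension. We prove that for a residual set of $C^2$ costs the optimal plan, which is unique, is concentrated on countably many Borel graphs over the first variable. It is also concentrated on $n+1$ Borel graphs: one over each variable, and a second one over the first variable whose mass can be made arbitrarily small. For costs of class $C^k$, $0\le k\le\infty$, we obtain $2n$ graphs, $n$ of them of arbitrarily small mass, when the cost and the $L^1$ densities of the marginals are jointly generic. When the dimensions are equal, an example which is stable under $C^2$ perturbations shows that $n-1$ graphs do not suffice, even up to a small loss of mass.
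\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$, $n\ge2$, be compact smooth manifolds, possibly with boundary, of dimensions $d_1,\dots,d_n\ge1$. Write $X=X_1\times\dots\times X_n$ and let $\pi_j:X\to X_j$ be the projections. For a tuple $\mu=(\mu_1,\dots,\mu_n)$ of Borel probability measures on these manifolds, let $\Pi(\mu)$ consist of the probability measures $\gamma$ on $X$ with $\pi_{j\#}\gamma=\mu_j$ for all $j$. A continuous cost $c:X\to\R$ defines the multi-marginal Monge--Kantorovich problem
\[
\min\Big\{\int_X c\,d\gamma;\ \gamma\in\Pi(\mu)\Big\}.\qquad\qquad(MK)
\]
By a \emph{graph over $X_j$} we mean a Borel subset of $X$ on which $\pi_j$ is injective. We ask how many graphs are needed to carry the solution of a typical problem of this kind.

Suppose that $\mu_1$ is absolutely continuous and $c$ is smooth. Kim and Pass \cite{KP} proved that one graph over $X_1$ suffices when $c$ is \emph{twisted on splitting sets}. Moameni \cite{Mo} introduced the weaker \emph{$m$-twist} and \emph{generalized twist} conditions on splitting sets, which give $m$ graphs and countably many graphs respectively. Moameni and Pass \cite{MP}, whose paper is our starting point, derived the generalized twist from a condition on the signature of the off-diagonal Hessian of $c$. For $n\ge3$ the signature condition is restrictive. It fails for $c=|x_1+\dots+x_n|^2$ on $(\R^d)^n$ and for all costs $C^2$-close to it. For this cost every measure on the subspace $\{\sum x_j=0\}$ is optimal for its marginals, so solutions can have dimension $(n-1)d$ \cite{P1}. Such examples have suggested a dichotomy between costs with graph-like solutions and costs with high dimensional ones \cite{P2}. A single graph is in any case too much to expect in general; see \cite{MR} for two marginals and \cite{OA} for the Coulomb cost.

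On finite spaces the picture is simple. A generic cost has a unique optimal plan, and this plan is an extreme point of $\Pi(\mu)$. By linear algebra, each subset $A$ of the support of an extreme point satisfies $|A|\le\sum_j|\pi_j(A)|$. Hall's marriage theorem then splits the support into $n$ graphs, one over each variable. Sparsity of extreme points is also behind the ansatz of Friesecke and V\"ogler \cite{FV}. On manifolds, generic uniqueness for fixed marginals remains true; for two marginals see McCann and Rifford \cite{MR}, who build on work of Ma\~n\'e and credit the $C^0$ case to Levin. The rest of the argument breaks down. Extremal measures with two marginals do lie on a graph and an antigraph, but these need not be measurable \cite{HW,AKM}. Losert \cite{Lo} constructed an extremal measure which charges no Borel graph. Kun's regular treeings without circulations \cite{Ku} give, for every $D\ge2$, an extremal measure all of whose conditional measures consist of $D$ equal atoms. Thus extremality neither produces graphs nor bounds their number.

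We show that the discrete picture is nevertheless generic, up to one graph of small mass. Assume that $\mu_1$ is absolutely continuous and $d_1\ge d_j$ for all $j$; the other marginals are arbitrary. Then, for a residual set of costs in $C^2(X)$, the solution is concentrated on countably many graphs over $X_1$ (Theorem \ref{countable}). This is the conclusion obtained in \cite{Mo,MP} under the generalized twist condition. Our main result, Theorem \ref{main}, says that for the same costs the solution is concentrated on $n+1$ graphs, namely one over each variable and an additional one of arbitrarily small mass. This number does not depend on the dimensions, the topology or the signature of the cost. If the $L^1$ densities of all the marginals are chosen generically together with the cost, a version with $n$ additional small graphs holds in every class $C^k$, including $C^\infty$. When the dimensions are equal, we also exhibit an open set of $C^2$ costs and $L^1$ densities for which $n-1$ graphs carry mass at most $1-\frac1{2n}$.

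These are statements about Baire category. The residual set of costs depends on the marginals, and nothing is asserted about a prescribed cost. We do not know whether the result for fixed marginals holds in $C^k$ for $k>2$, or whether the additional graphs can be removed.

The proof has three ingredients. First, at generic data the conditional measures of the solution vary continuously in a strong topology. This use of Baire's theorem is modelled on the theory of differential inclusions; see for instance \cite{DS}. Second, a plan with too many branches admits rapidly oscillating perturbations which almost preserve its marginals. To build them we adapt the random walk of Lovett and Meka \cite{LM}, the extension of Maharam \cite{Ma}, and the random labelling of fine partitions of Ab\'ert and Weiss \cite{AW}. Third, such oscillations can be forced on the optimizer by a small change of the data. For fixed marginals this uses Minty's change of variables, as in \cite{MPW}, and a weak form of the low $M^*$-estimate of convex geometry \cite{PT}. The outcome is a measure theoretic Hall inequality. We convert it into graphs with a version of Bertsekas's auction algorithm \cite{Be}; compare \cite{LN}, where measurable matchings are obtained from expansion. The forms of these tools that we need are proved below.

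Section 2 contains the definitions and the Baire category argument. In Section 3 we rule out oscillations, deduce that generic solutions lie on countably many graphs, and give an application to pairwise costs. In Section 4 we bound the number of graphs and present the example.

\section{Definitions and preliminaries}

We write $\Opt(c,\mu)$ for the set of solutions of $(MK)$ and $\|\cdot\|$ for the total variation norm. By duality (see \cite{Ke} and \cite[Section 2]{MP}), there are continuous functions $u_j$ on $X_j$ such that
\[
F(x):=c(x)-\sum_ju_j(x_j)\ge0,
\]
and the solutions are exactly the elements of $\Pi(\mu)$ concentrated on the \emph{splitting set} $S=\{F=0\}$. Every probability measure on $S$ is optimal for its own marginals.

Let $\gamma\in\Pi(\mu)$. For each $j$ fix a Borel disintegration $\gamma=\int\gamma_{j,y}\,d\mu_j(y)$, with $\gamma_{j,y}$ a probability measure on $\pi_j^{-1}(y)$, and set
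\[
\theta_j(x)=\gamma_{j,x_j}(\{x\}).
\]
We use freely that a Borel set with countable sections is a countable union of Borel graphs, and that injective Borel images of Borel sets are Borel \cite[18.10, 15.1]{Kec}. In particular $\{\theta_j>0\}$ is a countable union of graphs over $X_j$. For Borel $f\ge0$ we have
\begin{equation}\label{atoms}
\int_{\{\theta_j>0\}}f\,d\gamma=\int_{X_j}\sum_{x\in\pi_j^{-1}(y)}f(x)\theta_j(x)\,d\mu_j(y).
\end{equation}
The plan $\gamma$ is concentrated on countably many graphs over $X_j$ if and only if $\theta_j>0$ $\gamma$-almost everywhere.

\begin{definition}
Let $E\subset X$ be Borel and let $z$ be a Borel map from $X$ to a Polish space. We say that $z$ is \emph{determined by $x_j$ on $E$} if it agrees $\gamma$-a.e.\ on $E$ with a Borel function of $x_j$. We say that $z$ is \emph{diffuse given $x_j$ on $E$} if $z_\#(\gamma_{j,y}|_E)$ has no atoms for $\mu_j$-a.e.\ $y$.
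\end{definition}

Both properties pass to subsets of $E$. If $\gamma(E)>0$, one of them holds on a subset of positive measure. Indeed, the pairs $(y,\zeta)$ such that $\zeta$ is an atom of $z_\#(\gamma_{j,y}|_E)$ form a countable union of Borel graphs. Either $(\pi_j,z)_\#(\gamma|_E)$ charges one of these graphs, or $z$ is diffuse.

Let $\cD$ be the set of $n$-tuples of absolutely continuous probability measures, with the total variation metric. We consider two completely metrizable spaces $\cP$ of data $(c,\mu)$.
\begin{itemize}
\item[(F)] \emph{Fixed marginals.} $\cP=C^2(X)\times\{\mu\}$, where $\mu_1$ is absolutely continuous and $d:=d_1\ge d_j$ for all $j$.
\item[(V)] \emph{Variable marginals.} $\cP=C^k(X)\times\cD$, where $k\in\{0,1,\dots,\infty\}$ and the dimensions are arbitrary.
\end{itemize}
If $\gamma\in\Pi(\mu)$, then recoupling one coordinate at a time gives $\gamma'\in\Pi(\mu')$ with $\|\gamma-\gamma'\|\le\sum_j\|\mu_j-\mu'_j\|$. Hence the optimal value is continuous on $\cP$, and $\Opt$ has closed graph for the weak topology on plans.

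\begin{definition}\label{stable}
A point $p\in\cP$ is \emph{stable} if $\Opt(p)$ consists of one plan $\gamma$ and, for every $i$ and every $\varphi\in C(X)$,
\begin{equation}\label{strong}
\inf_{\gamma'\in\Opt(p')}\big\|\pi_{i\#}(\varphi\gamma')-\pi_{i\#}(\varphi\gamma)\big\|\longrightarrow0\qquad\text{as }p'\to p\text{ in }\cP.
\end{equation}
\end{definition}

\begin{proposition}\label{baire}
In both settings, the stable points form a residual subset of $\cP$.
\end{proposition}

\textbf{Proof.} Fix $\varphi\in C^\infty(X)$. The diameter of $\{\int\varphi\,d\gamma;\ \gamma\in\Opt(p)\}$ is upper semicontinuous in $p$. It vanishes at $(c+t\varphi,\mu)$ whenever the optimal value, a concave function of $t$, is differentiable at $t$. It therefore vanishes on a dense $G_\delta$ set. Letting $\varphi$ range over a countable uniformly dense family gives generic uniqueness. This part of the argument is standard.

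Now fix $i$ as well. For a probability measure $\gamma$ on $X$, let $m_\gamma$ be the conditional expectation of $\varphi$ given $x_i$, and put
\[
N(\gamma)=\int m_\gamma(x_i)^2\,d\gamma=\sup_{s\in C(X_i)}\int\big(2s(x_i)\varphi(x)-s(x_i)^2\big)\,d\gamma .
\]
The functional $N$ is weakly lower semicontinuous. Hence $p\mapsto\min_{\Opt(p)}N$ is lower semicontinuous, and so it is continuous at a residual set of points. Let $p$ be such a point, with $\Opt(p)=\{\gamma\}$. If $p_l\to p$ and $\gamma_l$ minimizes $N$ on $\Opt(p_l)$, then $\gamma_l\to\gamma$ weakly and $N(\gamma_l)\to N(\gamma)$. For continuous $s$ it follows that
\[
\int(m_{\gamma_l}-s)^2\,d\gamma_l=N(\gamma_l)-\int(2s\varphi-s^2)\,d\gamma_l\longrightarrow\int(m_\gamma-s)^2\,d\gamma.
\]
Since the marginals converge in total variation,
\[
\limsup_l\|\pi_{i\#}(\varphi\gamma_l)-\pi_{i\#}(\varphi\gamma)\|\le2\|m_\gamma-s\|_{L^2(\mu_i)},
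\]
and the right hand side can be made arbitrarily small. Thus, on a residual set, \eqref{strong} holds for all $i$ and a countable dense family of $\varphi$. By uniform approximation it then holds for all continuous $\varphi$. \done

We next fix partitions of each $X_j$. Split $X_j$ into finitely many Borel \emph{pieces} with negligible boundaries, each contained in a compact convex subset of a coordinate chart. Scales $\rho\le1$ will always be powers of $2$. The \emph{cells} of the partition $\cQ_j^\rho$ are the intersections of each piece with the dyadic cubes of side $\rho$ in its chart. A cell is \emph{interior} if it is a whole cube whose closure lies in the interior of its piece and misses $\partial X_j$. The total volume of the other cells tends to $0$ with $\rho$.

\begin{definition}\label{osc}
An \emph{oscillation of $\gamma$ over $X_i$} consists of scales $\rho_l\to0$ and, for each $l$, a pair of random Borel functions $h_l:X\to[-1,1]$ and $w_l:X_i\to\R$, defined on a finite probability space, with the following properties.
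\begin{enumerate}
\item The function $w_l$ is constant on each cell $Q\in\cQ_i^{\rho_l}$. Its values $w_{l,Q}$ are independent and satisfy $\E e^{tw_{l,Q}}\le e^{t^2/2}$ for all $t\in\R$.
\item For some $\varphi\in L^1(\gamma)$,
\begin{equation}\label{gain}
\liminf_{l}\ \E\int h_l(x)\varphi(x)w_l(x_i)\,d\gamma>0.
\end{equation}
\end{enumerate}
The oscillation is \emph{balanced} if $\E\|\pi_{j\#}(h_l\gamma)\|\to0$ for every $j$.
\end{definition}

Note that $\E w_{l,Q}^2\le1$. The expression in \eqref{gain} is therefore $1$-Lipschitz in $\varphi\in L^1(\gamma)$, and we may always take $\varphi$ smooth with $|\varphi|\le1$.

\section{Multi-graph solutions for generic data}

The aim of this section is the following theorem.

\begin{theorem}\label{countable}
\begin{enumerate}
\item Let $\mu_1$ be absolutely continuous, let $d_1\ge d_j$ for all $j$, and let $\mu_2,\dots,\mu_n$ be arbitrary. For every stable point in setting (F), and hence for a residual set of $c\in C^2(X)$, the unique solution of $(MK)$ is concentrated on countably many graphs over $X_1$.
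\item For every stable point in setting (V), and hence for a residual set of $(c,\mu)\in C^k(X)\times\cD$, the unique solution $\gamma$ satisfies $\max_j\theta_j>0$ $\gamma$-a.e.
\end{enumerate}
\end{theorem}

We first show that stability is incompatible with oscillations, and then construct oscillations for plans which violate the conclusion.

\subsection{Oscillations with variable marginals}

\begin{proposition}\label{noV}
The solution at a stable point in setting (V) has no balanced oscillation over any $X_i$.
\end{proposition}

\textbf{Proof.} Suppose that it has one. Take $\varphi$ smooth with $|\varphi|\le1$, and $\kappa>0$ such that the expectation in \eqref{gain} is at least $\kappa$ for large $l$. Put $b_l=\|\pi_{i\#}(\varphi h_l\gamma)\|\in[0,1]$. The density of $\pi_{i\#}(\varphi h_l\gamma)$ with respect to $\mu_i$ is bounded by $1$, so the Cauchy--Schwarz inequality gives $\E b_l\ge\kappa^2$. Thus $b_l\ge\kappa^2/2$ with probability at least $\kappa^2/2$. By Markov's inequality we can select realizations $h_l$ with $b_l\ge\kappa^2/2$ and $\sum_j\|\pi_{j\#}(h_l\gamma)\|\to0$.

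Let $\gamma_l$ be $(1+h_l)\gamma$ normalized to have mass one. Its marginals $\mu^l$ belong to $\cD$ and tend to $\mu$. As $\gamma_l$ is concentrated on $S$, it belongs to $\Opt(c,\mu^l)$. Choose smooth $s_l:X_i\to[-1,1]$ such that $f_l=s_l(x_i)\varphi(x)$ satisfies $\int f_lh_l\,d\gamma\ge\kappa^2/4$. Choose $\eta_l>0$ so small that $c_l=c-\eta_lf_l\to c$ in $C^k$. Every $\gamma'\in\Opt(c_l,\mu^l)$ has $\int c\,d\gamma'\ge\int c\,d\gamma_l$, and therefore
\[
\int f_l\,d\gamma'\ge\int f_l\,d\gamma_l\ge\int f_l\,d\gamma+\frac{\kappa^2}4-o(1).
\]
This contradicts \eqref{strong}. \done

\subsection{Oscillations with fixed marginals}

In setting (F) the marginals of $(1+h_l)\gamma$ must be repaired. A $C^2$-small perturbation oscillating at scale $\rho$ has size $o(\rho^2)$, so the repair must cost $o(\rho^2)$ as well. The potentials $u_j$ may have corners, and the following coordinates take these into account. We fix a Riemannian distance on each component of $X$, and put distinct components at distance equal to the largest diameter of a component.

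\begin{lemma}\label{minty}
Let $c\in C^2(X)$ and $d\ge\max_jd_j$. There are bounded Borel maps $z_j:X\to\R^d$ and a constant $C$ such that, for all $x,x^1,\dots,x^n\in S$, the point $y=(x^1_1,x^2_2,\dots,x^n_n)$ satisfies
\[
F(y)+\mathrm{dist}(x,y)^2\le C\sum_j|z_j(x)-z_j(x^j)|^2.
\]
\end{lemma}

\textbf{Proof.} If $x_j$ lies in the piece $D$, let $p_j(x)=D_{x_j}c(x)$, computed in the chart of $D$. Since $F\ge0$, there is $C_0>0$ such that
\begin{equation}\label{semi}
u_j(\xi)-u_j(x_j)\le p_j(x)\cdot(\xi-x_j)+C_0|\xi-x_j|^2\qquad(x\in S,\ \ x_j,\xi\in D).
\end{equation}
Put $\lambda=1/(8C_0)$, regard $\R^{d_j}$ as a subspace of $\R^d$, and set $z_j(x)=x_j-\lambda p_j(x)+v_D$. The vectors $v_D$ are chosen so that values coming from different pieces are at distance at least $1$.

The left hand side of the claimed inequality is bounded, so we may assume that $x_j$ and $y_j$ lie in the same piece for each $j$. Let $a_j=y_j-x_j$ and $b_j=p_j(x^j)-p_j(x)$. Adding \eqref{semi} at $x$ and at $x^j$ gives $a_j\cdot b_j\le2C_0|a_j|^2$. Hence
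\[
|z_j(x^j)-z_j(x)|^2=|a_j-\lambda b_j|^2\ge\tfrac12|a_j|^2+\lambda^2|b_j|^2.
\]
Taylor's formula for $c$, together with \eqref{semi} at $x^j$, gives
\[
F(y)=c(y)-c(x)+\sum_j\big(u_j(x_j)-u_j(y_j)\big)\le-\sum_ja_j\cdot b_j+C\sum_j|a_j|^2.
\]
The last two inequalities prove the lemma. \done

For a signed measure $e$ on $\R^d$ and a power $r$ of $2$, let $\|e\|_r=\sum_R|e(R)|$, where $R$ runs over the dyadic cubes of side $r$. This quantity is nonincreasing in $r$.

\begin{definition}
An oscillation is \emph{weakly balanced} if there are powers of two $\tau_l\to0$ and random Borel functions $g_{l,j}:X\to[-1,1]$ such that, for every $j$,
\[
\pi_{j\#}(g_{l,j}\gamma)=\pi_{j\#}(h_l\gamma)\qquad\text{and}\qquad\E\|z_{j\#}(g_{l,j}\gamma)\|_{\tau_l\rho_l}\to0.
\]
\end{definition}

A balanced oscillation is weakly balanced: take for $g_{l,j}$ the conditional expectation of $h_l$ given $x_j$.

\begin{proposition}\label{noF}
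The solution at a stable point in setting (F) has no weakly balanced oscillation over $X_1$.
\end{proposition}

\textbf{Proof.} Suppose that it has one, with $\varphi$ smooth and $|\varphi|\le1$. After increasing $\tau_l$, we may assume that $\sum_j\|z_{j\#}(g_{l,j}\gamma)\|_{\tau_l\rho_l}$ has expectation at most $\tau_l^2$. On the event that this sum exceeds $\tau_l$, replace $h_l$ and the $g_{l,j}$ by zero. This changes the expectation in \eqref{gain} by at most $\sqrt{\tau_l}$. So we may assume that the sum is always at most $\tau_l$, and that the expectation in \eqref{gain} is at least $6\delta$ for some $\delta\in(0,1)$.

From now on $l$ is large and is omitted from the notation. Constants do not depend on $l$. Let $\cK$ be the convex symmetric set of all tuples $H=(h,g_1,\dots,g_n)$ of Borel functions $X\to[-1,1]$ with
\[
\pi_{j\#}(g_j\gamma)=\pi_{j\#}(h\gamma)\ \text{ for all }j,\qquad\sum_j\|z_{j\#}(g_j\gamma)\|_{\tau\rho}\le\tau.
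\]

{\it Step 1: removing the errors at large scales.} Let $\cQ'$ consist of the interior cells $Q\in\cQ_1^\rho$ with $0<\mu_1(Q)\le\Lambda\rho^d$. The cells with $\mu_1(Q)>\Lambda\rho^d$ have total coordinate volume at most $1/\Lambda$. By absolute continuity we can therefore fix $\Lambda$ so that the cells outside $\cQ'$ have total mass at most $\delta$. Put
\[
b_Q(H)=\int_{\pi_1^{-1}(Q)}h\varphi\,d\gamma,\qquad\ell(H)=\sum_{Q\in\cQ'}w_Qb_Q(H).
\]
Then $|b_Q(H)|\le\mu_1(Q)$ on $\cK$, and
\begin{equation}\label{width}
5\delta\le\E\sup_{H\in\cK}\ell(H)\le1.
\end{equation}

Let $L\ge1$ be a power of $2$, to be fixed shortly. Let $AH$ be the list of the numbers $z_{j\#}(g_j\gamma)(R)$, where $1\le j\le n$ and $R$ is a dyadic cube of side $L\rho$ meeting the range of $z_j$. The map $A$ is linear. Once $L\rho\le1$, its rank is at most $M=C_1(L\rho)^{-d}$, with $C_1$ independent of $L$.

Take a maximal family $H_1,\dots,H_N\in\cK$ such that the sets $AH_a+\frac\delta2A\cK$ are disjoint. Comparing volumes in the span of $A\cK$ gives $N\le(3/\delta)^M$. By maximality, the sets $AH_a+\delta A\cK$ cover $A\cK$. Each $H\in\cK$ can thus be written as
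\begin{equation}\label{split}
H=H_a+\delta H'+3H'',\qquad H',H''\in\cK,\quad AH''=0.
\end{equation}
Since $\sum_{\cQ'}b_Q(H_a)^2\le\Lambda\rho^d$, we have $\E e^{t\ell(H_a)}\le e^{t^2\Lambda\rho^d/2}$. The usual bound for a maximum of subgaussian variables gives
\[
\E\max_a\ell(H_a)\le\big(2\Lambda\rho^d\log N\big)^{1/2}\le\big(2C_1\Lambda L^{-d}\log(3/\delta)\big)^{1/2}.
\]
Fix $L$ so that this is at most $\delta$. Let $B$ be the supremum of $\sum_{\cQ'}|b_Q(H)|$ over all $H\in\cK$ with $AH=0$. By the Cauchy--Schwarz inequality,
\[
\ell(H'')\le\Big(\sum_{\cQ'}w_Q^2\mu_1(Q)\Big)^{1/2}\Big(\sum_{\cQ'}\frac{b_Q(H'')^2}{\mu_1(Q)}\Big)^{1/2}\le\Big(\sum_{\cQ'}w_Q^2\mu_1(Q)\Big)^{1/2}\sqrt B.
\]
Now \eqref{width} and \eqref{split} yield $5\delta\le\delta+\delta+3\sqrt B$, that is, $B\ge\delta^2$. We fix a deterministic $H=(h,g_1,\dots,g_n)\in\cK$ with
\[
AH=0,\qquad\sum_{\cQ'}|b_Q(H)|\ge\delta^2/2.
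\]

{\it Step 2: a test function.} Let $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$, and let $\psi_Q$ be its rescaled copy on $Q$. If $\psi=1$ outside a subset of $(0,1)^d$ of small enough volume, absolute continuity gives $\sum_{\cQ'}\int_Q(1-\psi_Q)\,d\mu_1\le\delta^2/4$ for all $\rho$. Fix such a $\psi$ and define
\[
s=\sum_{Q\in\cQ'}\mathrm{sign}(b_Q(H))\,\psi_Q,\qquad f(x)=s(x_1)\varphi(x).
\]
Then
\begin{equation}\label{test}
|s|\le1,\qquad\mathrm{Lip}(f)\le C/\rho,\qquad\|\rho^2f\|_{C^2}\le C,\qquad\int fh\,d\gamma\ge\delta^2/4.
\end{equation}

{\it Step 3: repairing the marginals.} As $AH=0$, the functions $g_j$ and $h$ have zero integral. So
\[
\gamma^0=(1+\tfrac12h)\gamma\qquad\text{and}\qquad\gamma^j=(1+\tfrac12h-\tfrac12g_j)\gamma
\]
are probability measures on $S$, and $\pi_{j\#}\gamma^j=\mu_j$. The measures $z_{j\#}\gamma^0$ and $z_{j\#}\gamma^j$ differ by $\frac12z_{j\#}(g_j\gamma)$. Couple them by first matching as much mass as possible inside each dyadic cube of side $\tau\rho$. The unmatched mass is at most $\tau$. Because $AH=0$, it can be matched inside the dyadic cubes of side $L\rho$. The mean square displacement is at most $d(\tau^2+L^2\tau)\rho^2$.

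By gluing these couplings we obtain random points $x,x^1,\dots,x^n$ with laws $\gamma^0,\gamma^1,\dots,\gamma^n$ such that $|z_j(x)-z_j(x^j)|^2$ has mean at most $C\tau\rho^2$. The law $\hat\gamma$ of $(x^1_1,\dots,x^n_n)$ belongs to $\Pi(\mu)$. By Lemma \ref{minty} and \eqref{test},
\[
\int F\,d\hat\gamma\le C\tau\rho^2,\qquad\int f\,d\hat\gamma\ge\int f\,d\gamma+\frac{\delta^2}8-C\sqrt\tau.
\]

{\it Step 4: conclusion.} The costs $c'=c-\sqrt\tau\rho^2f$ tend to $c$ in $C^2$. Let $\gamma'\in\Opt(c',\mu)$. Comparing $\gamma'$ with $\hat\gamma$ and using $F\ge0$, we get
\[
\int f\,d\gamma'\ge\int f\,d\hat\gamma-\frac1{\sqrt\tau\rho^2}\int F\,d\hat\gamma\ge\int f\,d\gamma+\frac{\delta^2}8-C\sqrt\tau.
\]
Since $|s|\le1$, this contradicts \eqref{strong} for $i=1$. \done

\subsection{Plans with diffuse conditional measures}

\textbf{Proof of Theorem \ref{countable}.} We begin with a construction used in both parts. Let $E\subset\{\theta_i=0\}$ have positive measure. Then $\gamma|_E$ is not concentrated on a graph over $X_i$, so some coordinate $x_m$ is not determined by $x_i$ on $E$. Countably many smooth functions separate the points of $X_m$. Hence some smooth $\varphi=\varphi(x_m)$ with values in $[0,1]$ is not determined by $x_i$ on $E$. Let $\bar\varphi(y)$ be the average of $\varphi$ with respect to $\gamma_{i,y}|_E$, or $0$ if this measure vanishes. Set
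\[
a(x)=1_E(x)\big(\varphi(x_m)-\bar\varphi(x_i)\big),\qquad h(x)=a(x)w(x_i),
\]
where $w$ takes independent uniform signs on the cells of $\cQ_i^\rho$. For every $\rho$,
\[
\E\int h\varphi w\,d\gamma=\int a\varphi\,d\gamma=\int a^2\,d\gamma>0.
\]
Any sequence $\rho_l\to0$ therefore gives an oscillation over $X_i$. Since $a$ has conditional mean zero given $x_i$,
\begin{equation}\label{exact}
z_\#(h\gamma)=0\quad\text{whenever $z$ is determined by $x_i$ on $E$.}
\end{equation}

We prove assertion 1. Suppose that $\gamma(\{\theta_1=0\})>0$. Choose $E\subset\{\theta_1=0\}$ of positive measure on which each $z_j$ is either determined by $x_1$ or diffuse given $x_1$. We may also assume that the coordinate density of $\mu_1$ at $x_1$ is at most $\Lambda$ for $x\in E$. Apply the construction with $i=1$ and take $g_j=h$. By \eqref{exact}, only the diffuse $z_j$ need attention.

For such a $j$, for $Q\in\cQ_1^\rho$ and for a dyadic cube $R$ of side $r\le1$, put $\gamma_{QR}=\gamma(E\cap\pi_1^{-1}(Q)\cap z_j^{-1}(R))$. Then
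\[
\sum_R\gamma_{QR}\le\Lambda\rho^d,\qquad\sum_Q\max_R\gamma_{QR}\le\beta(r):=\int\max_R\gamma_{1,y}\big(E\cap z_j^{-1}(R)\big)\,d\mu_1(y).
\]
Diffuseness and dominated convergence give $\beta(r)\to0$ as $r\to0$. At most $Cr^{-d}$ cubes meet the range of $z_j$. By independence of the signs,
\[
\E\|z_{j\#}(h\gamma)\|_r\le\sum_R\Big(\sum_Q\gamma_{QR}^2\Big)^{1/2}\le\Big(Cr^{-d}\sum_{Q,R}\gamma_{QR}^2\Big)^{1/2}\le\big(C\Lambda(\rho/r)^d\beta(r)\big)^{1/2}.
\]
Take $\tau_l=2^{-l}$, and then $\rho_l\to0$ so fast that $\tau_l^{-d}\beta(\tau_l\rho_l)\to0$ for each such $j$. The oscillation is then weakly balanced, which contradicts Proposition \ref{noF}.

For assertion 2, suppose that $\{\theta_1=\dots=\theta_n=0\}$ has positive measure. Choose a subset $E$ of positive measure on which, for every ordered pair $(i,j)$, the coordinate $x_i$ is either determined by $x_j$ or diffuse given $x_j$. Choose $i$ so that $x_i$ determines as many coordinates as possible, and apply the construction.

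If $x_i$ is determined by $x_j$, then $x_j$ determines itself and every coordinate that $x_i$ does. By maximality $x_j$ is determined by $x_i$, and $\pi_{j\#}(h\gamma)=0$ by \eqref{exact}. Otherwise $x_i$ is diffuse given $x_j$, and
\[
\big(\E\|\pi_{j\#}(h\gamma)\|\big)^2\le\int\sum_{Q\in\cQ_i^\rho}\gamma_{j,y}\big(E\cap\pi_i^{-1}(Q)\big)^2\,d\mu_j(y)\longrightarrow0
\]
as $\rho\to0$. The oscillation is balanced, which contradicts Proposition \ref{noV}. \done

\subsection{Application: pairwise interactions}

Many costs in applications are sums $\sum_{i<j}c_{ij}(x_i,x_j)$. The $C^2$ costs of this form make up a closed subspace $\mathcal C$ of $C^2(X)$. It is nowhere dense when $n\ge3$, but our argument works inside it.

\begin{corollary}
Fix marginals with $\mu_1$ absolutely continuous and $d_1\ge d_j$ for all $j$. For a residual set of $c\in\mathcal C$, every solution of $(MK)$ is concentrated on countably many graphs over $X_1$.
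\end{corollary}

\textbf{Proof.} Repeat the proof of Proposition \ref{baire} in $\mathcal C\times\{\mu\}$. Its first paragraph, applied to functions $\varphi$ of two variables, shows that generically all solutions have the same two-variable marginals. For $i=1$ and $\varphi=\varphi(x_m)$, the second paragraph involves only the $(x_1,x_m)$-marginal. So generically \eqref{strong} holds for all such $\varphi$ and every solution $\gamma$. The proof of Theorem \ref{countable}(1) uses a function $\varphi$ of this form. The perturbations in the proof of Proposition \ref{noF} are then multiples of $s(x_1)\varphi(x_m)$, which lie in $\mathcal C$. We reach the same contradiction. \done

\section{The number of graphs}

We now come to the main result.

\begin{theorem}\label{main}
Let $X_1,\dots,X_n$ be compact smooth manifolds.
\begin{enumerate}
\item Assume that $d_1\ge d_j$ for all $j$. Fix an absolutely continuous $\mu_1$ and arbitrary $\mu_2,\dots,\mu_n$. For a residual set of $c\in C^2(X)$, problem $(MK)$ has a unique solution $\gamma$, and it has the following property. For every $\varepsilon>0$ there are graphs $\Gamma_j$ over $X_j$, $1\le j\le n$, and a graph $\Gamma_1'$ over $X_1$ such that
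\[
\gamma(\Gamma_1\cup\dots\cup\Gamma_n\cup\Gamma_1')=1,\qquad\gamma(\Gamma_1')<\varepsilon.
\]
\item Let $k\in\{0,1,\dots,\infty\}$ and let the dimensions be arbitrary. For a residual set of $(c,\mu)\in C^k(X)\times\cD$, problem $(MK)$ has a unique solution $\gamma$, and it has the following property. For every $\varepsilon>0$ there are graphs $\Gamma_j,\Gamma_j'$ over $X_j$, $1\le j\le n$, such that
\[
\gamma\Big(\bigcup_j(\Gamma_j\cup\Gamma_j')\Big)=1,\qquad\gamma\Big(\bigcup_j\Gamma_j'\Big)<\varepsilon.
\]
\end{enumerate}
\end{theorem}

The proof occupies subsections \ref{s:hall} and \ref{s:viol}. Before giving it, we show that none of $\Gamma_1,\dots,\Gamma_n$ can be left out in general.

\subsection{Costs requiring a graph over every variable}

\begin{proposition}\label{sharp}
Let $d_1=\dots=d_n=d$ and $N\ge1$. There is an open subset of $C^2(X)\times\cD$, containing a pair $(c_0,\mu^0)$ with $c_0$ smooth, on which every solution $\gamma$ has the following property. For each $i$, any union of $N$ graphs over the spaces $X_j$, $j\ne i$, has $\gamma$-mass at most $1-\frac1{2n}$.
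\end{proposition}

This open set meets the residual set in Theorem \ref{main}(1) for the marginals $\mu^0$, and the one in Theorem \ref{main}(2) for $k\ge2$. Hence $n-1$ graphs do not suffice in these cases, even up to a small loss of mass. Likewise, the word ``countably'' in Theorem \ref{countable}(1) cannot be replaced by a bound depending only on the manifolds.

\medskip
\textbf{Proof.} Let $m$ be large. In each $X_j$ choose disjoint closed coordinate cubes $I_j^{1},\dots,I_j^{m}$ and $J_j^i$, $i\ne j$, each with a coordinate $t_j\in[0,1]^d$. Let $\mu_j^0$ be uniform on each cube, with mass $\frac1{nm}$ on each $I_j^l$ and mass $\frac1n$ on each $J_j^i$. Define the boxes
\[
B^{i,l}=I_i^l\times\prod_{j\ne i}J_j^i,\qquad B^i=\bigcup_lB^{i,l}.
\]
Let $c_0$ be smooth, equal to $\sum_{j<j'}|t_j-t_{j'}|^2$ on each box and to $1$ on every other product of the chosen cubes. The uniform measure on the diagonals of the boxes lies in $\Pi(\mu^0)$ and has zero cost. So every solution for $(c_0,\mu^0)$ lives on the boxes and gives mass $\frac1n$ to each $B^i$.

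Let $(c,\mu)$ be $\eta$-close to $(c_0,\mu^0)$ and let $\gamma\in\Opt(c,\mu)$. The mass of $\gamma$ outside the products of chosen cubes is $O(\eta)$. Since $\Opt$ has closed graph, $\gamma(B^i)\ge\frac3{4n}$ for small $\eta$. On the boxes put
\[
q_j=2nt_j-D_{t_j}c=2(t_1+\dots+t_n)-D_{t_j}(c-c_0).
\]
For small $\eta$ we have $q_j\in[-1,2n+1]^d$ and $D^2_{t_jt_j}c\le(2n-1)\mathrm{Id}$.

Let $x,x'\in S\cap B^i$, and write $\Delta$ for differences between values at $x'$ and at $x$. Suppose that $j\ne i$, or that $x$ and $x'$ lie in the same box. Exchanging their $j$-th coordinates keeps each point in its box and cannot lower their total cost. By Taylor's formula, $\Delta(D_{t_j}c)\cdot\Delta t_j\le(2n-1)|\Delta t_j|^2$, that is,
\begin{equation}\label{mono}
\Delta q_j\cdot\Delta t_j\ge|\Delta t_j|^2.
\end{equation}
For points in the same box, summing over $j$ gives $2|\Delta(t_1+\dots+t_n)|^2\ge(1-O(\eta))|\Delta t|^2$. Hence $|\Delta q_j|\ge|\Delta t|$ for all $j$ when $\eta$ is small. In particular $t_i$ is a $1$-Lipschitz function of $q_j$ on $S\cap B^{i,l}$.

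Now let $\Gamma$ be a graph over $X_j$ with $j\ne i$, and put $G_l=\Gamma\cap S\cap B^{i,l}$. By \eqref{mono}, $q_j$ determines $x_j$ on $S\cap B^i$, so the sets $q_j(G_l)$ are disjoint. Writing $|\cdot|$ for Lebesgue measure, we obtain
\[
\gamma(\Gamma\cap B^i)\le\eta+\frac1{nm}\sum_l|t_i(G_l)|\le\eta+\frac1{nm}\sum_l|q_j(G_l)|\le\eta+\frac{(2n+2)^d}{nm}.
\]
Choose $m$, and then $\eta$, so that this is at most $\frac1{4nN}$. Then $N$ such graphs miss a part of $B^i$ of mass at least $\frac1{2n}$. \done

\subsection{A Hall condition for transport plans}\label{s:hall}

\begin{definition}
For a plan $\gamma\in\Pi(\mu)$ and a Borel function $g\ge0$ on $X$, let
\[
M_j(g)=\int_{X_j}\sup_{x\in\pi_j^{-1}(y)}g(x)\theta_j(x)\,d\mu_j(y).
\]
We say that $\gamma$ satisfies the \emph{Hall condition} if $\int g\,d\gamma\le\sum_{j=1}^nM_j(g)$ for every bounded Borel $g\ge0$.
\end{definition}

By monotone convergence the inequality then holds for unbounded $g$ too. On a finite space, the choice $g(x)=1_A(x)/\gamma(\{x\})$ turns it into $|A|\le\sum_j|\pi_j(A)|$. Theorem \ref{main} rests on the next two propositions, neither of which involves a cost.

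\begin{proposition}\label{auction}
Let $\gamma\in\Pi(\mu)$ and $I\subset\{1,\dots,n\}$, and assume that $\max_{i\in I}\theta_i>0$ $\gamma$-a.e. If $\gamma$ satisfies the Hall condition, then for every $\varepsilon>0$ it is concentrated on graphs $\Gamma_j$ over $X_j$, $1\le j\le n$, and $\Gamma_i'$ over $X_i$, $i\in I$, with $\gamma(\bigcup_{i\in I}\Gamma_i')<\varepsilon$.
\end{proposition}

\begin{proposition}\label{violate}
Let $\gamma\in\Pi(\mu)$ and $I\subset\{1,\dots,n\}$, and assume that $\max_{i\in I}\theta_i>0$ $\gamma$-a.e. If $\gamma$ violates the Hall condition, then it has a balanced oscillation over $X_i$ for some $i\in I$.
\end{proposition}

\textbf{Proof of Theorem \ref{main}.} By Proposition \ref{baire} it suffices to consider stable points. Take $I=\{1\}$ in setting (F) and $I=\{1,\dots,n\}$ in setting (V). By Theorem \ref{countable}, $\max_{i\in I}\theta_i>0$ almost everywhere. By Proposition \ref{noF} or Proposition \ref{noV}, there is no balanced oscillation over any $X_i$ with $i\in I$. Proposition \ref{violate} gives the Hall condition, and Proposition \ref{auction} gives the graphs. \done

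\textbf{Proof of Proposition \ref{auction}.} Put $\theta=\max_{i\in I}\theta_i$ and $Y=\{\theta>0\}$. Partition $Y$ into countably many Borel sets $Y_a$ with the following property. For each $j$, either $\theta_j=0$ on $Y_a$, or $Y_a$ is a graph over $X_j$ contained in $\{\theta_j>0\}$.

Fix $P\ge4$. At each point of each $X_j$ place an \emph{ordinary} object, with initial price $p_j=1$. At each point of each $X_i$, $i\in I$, place also a \emph{spare} object, with initial price $p_i'=P$. A point $x\in Y$ may acquire the objects located at $x_j$ provided that $\theta_j(x)>0$. Its \emph{rate} for such an object is the price divided by $\theta_j(x)$. Let $q(x)$ be its lowest current rate, and put $q=0$ outside $Y$.

We visit the sets $Y_a$ one at a time, each of them infinitely often. During a visit to $Y_a$, every $x\in Y_a$ which holds no object takes an object of lowest rate, with ties broken in a fixed order. It displaces the previous holder, if there is one, and the price of the object is multiplied by $1+\theta(x)/P$. No two points of $Y_a$ can ask for the same object. After each visit all prices are bounded Borel functions, and $q$ is nondecreasing in time.

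Consider the situation after some visit. Let $O$ and $O'$ be the sets of holders of ordinary and of spare objects. Every object whose price has changed has a holder $x$, and the rate of $x$ for it is at most $(1+\theta(x)/P)q(x)$. The holders of the objects of one kind in $X_j$ form a graph over $X_j$. By \eqref{atoms}, therefore,
\[
\sum_j\int p_j\,d\mu_j\le n+\int_O\Big(1+\frac\theta P\Big)q\,d\gamma,\qquad\sum_{i\in I}\int p_i'\,d\mu_i\le nP+2\int_{O'}q\,d\gamma.
\]
On the other hand, $q(x)\theta_j(x)\le p_j(x_j)$ and $q(x)\theta(x)\le\sum_{i\in I}p_i'(x_i)$. The Hall condition and integration give, respectively,
\[
\int q\,d\gamma\le\sum_j\int p_j\,d\mu_j<\infty,\qquad\int q\theta\,d\gamma\le\sum_{i\in I}\int p_i'\,d\mu_i.
\]
Since $O$ and $O'$ are disjoint, these four inequalities imply
\[
\int_{O'}q\,d\gamma\le n+\frac1P\int q\theta\,d\gamma\le2n+\frac2P\int_{O'}q\,d\gamma.
\]
Hence $\int_{O'}q\,d\gamma\le4n$. As $q\ge P$ on $O'$, we have at all times
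\begin{equation}\label{bounds}
\gamma(O')\le\frac{4n}P,\qquad\int q\theta\,d\gamma\le nP+8n.
\end{equation}

By monotone convergence, $q(x)$ stays bounded in time for $\gamma$-a.e.\ $x$. Whenever such an $x$ takes one of its at most $2n$ objects, its rate for that object equals $q(x)$ and is then multiplied by the fixed factor $1+\theta(x)/P>1$. This can happen only finitely often. Since $x$ is visited infinitely often, it eventually holds one object forever.

Let $\Gamma_j$, respectively $\Gamma_i'$, consist of the points which eventually keep an ordinary object in $X_j$, respectively a spare object in $X_i$. These sets are Borel and their union has full measure. They are graphs, because no object has two holders at the same time. By \eqref{bounds} and Fatou's lemma, $\gamma(\bigcup\Gamma_i')\le4n/P$, which is less than $\varepsilon$ for large $P$. \done

\subsection{Plans violating the Hall condition}\label{s:viol}

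On a finite space, a violation of Hall's condition gives a nonzero signed measure on the support with zero marginals. Kun's example shows that no such measure need exist here. We construct random approximate ones instead, and replace the dimension count by a trace inequality.

\medskip
\textbf{Proof of Proposition \ref{violate}.} Choose a Borel function $g:X\to[0,1]$ with
\[
\Delta:=\int g\,d\gamma-\sum_jM_j(g)>0.
\]
Decreasing $g$ does not increase $M_j(g)$. We may therefore assume that $g$ vanishes outside finitely many disjoint sets $E_1,\dots,E_m$, where $E_\alpha$ is a graph over $X_{i(\alpha)}$ and $i(\alpha)\in I$.

\medskip
{\it Step 1: making the atoms equal.} Let $\Omega=\{(x,t);\ 0<t<g(x)\}$, with the measure $\mm=\gamma\otimes dt$. For $y\in X_j$ and $r>0$ define the \emph{$j$-class}
\[
C_j(y,r)=\big\{(x,r/\theta_j(x));\ x_j=y,\ g(x)\theta_j(x)>r\big\}.
\]
It has at most $1/r$ elements. The nonempty $j$-classes partition $\Omega_j=\{(x,t)\in\Omega;\ \theta_j(x)>0\}$. By \eqref{atoms} and the substitution $r=t\theta_j(x)$,
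\begin{equation}\label{classes}
\int_{\Omega_j}f\,d\mm=\int_{X_j}\int_0^\infty\sum_{\omega\in C_j(y,r)}f(\omega)\,dr\,d\mu_j(y)
\end{equation}
for bounded Borel $f$. The set of $(y,r)$ with $C_j(y,r)\ne\emptyset$ has measure $M_j(g)$.

Call two points of $\Omega$ \emph{adjacent} if they lie in a common class. Each point has finitely many neighbours, and we speak of \emph{components} with respect to this relation. We claim that
\begin{equation}\label{free}
\text{for $\mm$-a.e.\ $\omega$, the map $(x,t)\mapsto x$ is injective on the component of $\omega$.}
\end{equation}

To see this, split each set $\{\theta_j>0\}$ into countably many graphs over $X_j$. Passing from one of these graphs to another while keeping $x_j$ fixed defines a partial Borel injection $\Phi$ of $X$. By \eqref{atoms}, its lift $(x,t)\mapsto(\Phi x,\,t\theta_j(x)/\theta_j(\Phi x))$ preserves $\gamma\otimes dt$ on $X\times(0,\infty)$. There are countably many finite compositions of such lifts, and any two points of a component are related by one of them. Each composition preserves $\gamma\otimes dt$ and has the form $(x,t)\mapsto(\Psi x,tJ(x))$. For Borel $B\subset\{\Psi x=x\}$, the image of $B\times(0,1)$ has measure $\int_BJ\,d\gamma$, which must equal $\gamma(B)$. So $J=1$ a.e.\ on $\{\Psi x=x\}$. Removing the exceptional null sets and all their images proves \eqref{free}.

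We write $[x]$ for the countable set of points obtained from $x$ by compositions of the maps $\Phi$, including $x$ itself. These sets partition $X$, and the component of $(x,t)$ projects into $[x]$.

\medskip
{\it Step 2: an approximate projection.} Fix an integer $K\ge1$. Let $A$ be a subset of a component. For each class $C$ meeting $A$, let $b_C=|C\cap A|^{-1/2}1_{C\cap A}$. On $\ell^2(A)$ define
\[
P_A=\sum_{j=1}^n\ \sum_{j\text{-classes }C}b_C\otimes b_C,\qquad R_A=(1-P_A/n)^K,
\]
and extend $R_A$ by zero to the whole component. For each $j$ the inner sum is an orthogonal projection and a contraction of $\ell^\infty$. Hence $0\le P_A\le n$ and
\begin{equation}\label{R1}
0\le R_A\le1,\qquad\|R_A\|_{\ell^\infty\to\ell^\infty}\le2^K.
\end{equation}
Since $b_C\otimes b_C\le P_A$, we have $|R_Ab_C|^2\le\|R_AP_AR_A\|\le\max_{[0,n]}\lambda(1-\lambda/n)^{2K}\le n/K$. Thus, for every class $C$,
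\begin{equation}\label{R2}
|R_A1_C|^2\le|C|\,n/K.
\end{equation}

Write $1-(1-\lambda/n)^K=\lambda q(\lambda)$. The polynomial $q$ satisfies $q(\lambda)\ge0$ and $\lambda q(\lambda)\le1$ on $[0,n]$. For $\omega\in A\cap\Omega_j$ with $j$-class $C$, put
\[
f_j^A(\omega)=b_C(\omega)\,\big(q(P_A)b_C\big)(\omega),
\]
and put $f_j^A=0$ elsewhere. These functions are bounded in terms of $K$. The diagonal entries of $R_A$ are
\begin{equation}\label{R3}
R_A(\omega,\omega)=1_A(\omega)-\sum_jf_j^A(\omega).
\end{equation}
For a $j$-class $C$ meeting $A$, the inequality $b_C\otimes b_C\le P_A$ gives
\begin{equation}\label{R4}
\sum_{\omega\in C}f_j^A(\omega)=\langle b_C,q(P_A)b_C\rangle\le\big\|q(P_A)^{1/2}P_A\,q(P_A)^{1/2}\big\|\le1.
\end{equation}
For the other $j$-classes the sum is zero.

\medskip
{\it Step 3: a bounded random walk.} Let $\sigma=(\Delta/8)^{1/2}$ and choose an integer $T$ with $\sigma T^{-1/2}2^K\le\frac12$. Given functions $\xi_1,\dots,\xi_T:\Omega\to\{-1,1\}$, define on each component
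\begin{equation}\label{walk}
v_0=0,\qquad A_s=\{|v_{s-1}|\le\tfrac12\},\qquad v_s=v_{s-1}+\sigma T^{-1/2}R_{A_s}\xi_s\quad(1\le s\le T).
\end{equation}
Set $v=v_T$ and $\zeta=T^{-1/2}\sum_s\xi_s$. The increment at time $s$ vanishes outside $A_s$ and has size at most $\frac12$ by \eqref{R1}. So $|v|\le1$ for every choice of signs. Each $v_s(\omega)$ is computed from the finitely many points within a fixed number of adjacency steps of $\omega$, from their classes and from their signs. In particular, the expectations below are finite sums and are Borel functions of $\omega$.

In this step, let the signs $\xi_s(\omega)$ on each component be independent and uniform. Then $v_s(\omega)$ is a martingale in $s$, and by \eqref{R1} its increments have variance at most $\sigma^2/T$. By Chebyshev's inequality, $\omega\notin A_s$ has probability at most $4\sigma^2=\Delta/2$. By \eqref{classes} and \eqref{R4}, $\int\E f_j^{A_s}\,d\mm\le M_j(g)$. Since $\mm(\Omega)=\int g\,d\gamma\le1$, formula \eqref{R3} gives
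\[
\int_\Omega\E R_{A_s}(\omega,\omega)\,d\mm\ge\mm(\Omega)-\frac\Delta2-\sum_jM_j(g)=\frac\Delta2.
\]
The set $A_s$ depends only on $\xi_1,\dots,\xi_{s-1}$. Hence $\E[v(\omega)\zeta(\omega)]=\sigma T^{-1}\sum_s\E R_{A_s}(\omega,\omega)$. Likewise, orthogonality of the increments and \eqref{R2} give $\E(\sum_Cv)^2\le\sigma^2|C|n/K$. We have shown that
\begin{equation}\label{three}
\E v(\omega)=0,\qquad\int_\Omega\E[v\zeta]\,d\mm\ge\frac{\sigma\Delta}2,\qquad\E\Big|\frac1{|C|}\sum_{\omega\in C}v(\omega)\Big|\le\sqrt{\frac nK}
\end{equation}
for every $\omega$ and every nonempty class $C$. The lower bound $\sigma\Delta/2$ does not depend on $K$.

\medskip
{\it Step 4: returning to the plan.} For a scale $\rho$, take independent uniform signs $\xi_s(\alpha,Q)$, where $1\le s\le T$, $1\le\alpha\le m$ and $Q\in\cQ_{i(\alpha)}^\rho$. Put
\[
\xi_s(x,t)=\xi_s(\alpha,Q)\qquad\text{if }x\in E_\alpha\text{ and }x_{i(\alpha)}\in Q.
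\]
Let $v^\rho$ and $\zeta^\rho$ be the random Borel functions produced by \eqref{walk} from these signs, and define
\[
h^\rho(x)=\int_0^{g(x)}v^\rho(x,t)\,dt\in[-1,1].
\]
For $x\in E_\alpha$ we have $\zeta^\rho(x,t)=w_\alpha^\rho(x_{i(\alpha)})$, where $w_\alpha^\rho$ satisfies condition 1 of Definition \ref{osc}.

Each $E_\alpha$ is a graph. Hence finitely many points of $\Omega$ with distinct projections to $X$ receive independent signs once $\rho$ is small. By \eqref{free}, \eqref{three} and dominated convergence,
\begin{equation}\label{lim1}
\lim_{\rho\to0}\ \sum_\alpha\E\int_{E_\alpha}h^\rho(x)\,w_\alpha^\rho(x_{i(\alpha)})\,d\gamma=\int_\Omega\E[v\zeta]\,d\mm\ge\frac{\sigma\Delta}2.
\end{equation}

It remains to estimate $\pi_{j\#}(h^\rho\gamma)$. By \eqref{classes}, the contribution of $\{\theta_j>0\}$ has norm at most
\[
\int_{\Omega_j}\Big|\frac1{|C(\omega)|}\sum_{\omega'\in C(\omega)}v^\rho(\omega')\Big|\,d\mm(\omega),
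\]
where $C(\omega)$ is the $j$-class of $\omega$. By the same reasoning as for \eqref{lim1}, the expectation of this integral has a limit as $\rho\to0$, and the limit is at most $\sqrt{n/K}$.

The contribution of $\{\theta_j=0\}$ has density $e^\rho(y)=\int_{\{\theta_j=0\}}h^\rho\,d\gamma_{j,y}$ with respect to $\mu_j$. Let $\mm_y$ be the restriction of $\gamma_{j,y}\otimes dt$ to $\Omega\setminus\Omega_j$. Then
\[
\E\int(e^\rho)^2\,d\mu_j=\iiint\E[v^\rho(\omega)v^\rho(\omega')]\,d\mm_y(\omega)\,d\mm_y(\omega')\,d\mu_j(y).
\]
The restriction of $\gamma_{j,y}$ to $\{\theta_j=0\}$ has no atoms, and the sets $[x]$ are countable. So almost every pair $\omega=(x,t)$, $\omega'=(x',t')$ in this integral has $[x]\cap[x']=\emptyset$, and both points have the property in \eqref{free}. For such a pair, $v^\rho(\omega)$ and $v^\rho(\omega')$ are independent and have mean zero once $\rho$ is small. By dominated convergence the integral tends to $0$. We conclude that
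\begin{equation}\label{lim2}
\limsup_{\rho\to0}\ \E\|\pi_{j\#}(h^\rho\gamma)\|\le\sqrt{n/K}\qquad(1\le j\le n).
\end{equation}

For each $K$, use \eqref{lim1} and \eqref{lim2} to choose a scale $\rho_K\le1/K$ and an index $\alpha_K$ with two properties. The expectations in \eqref{lim2} are at most $2\sqrt{n/K}$, and the term $\alpha=\alpha_K$ in \eqref{lim1} is at least $\sigma\Delta/(4m)$. Along a subsequence, $\alpha_K$ equals a fixed $\alpha$. This subsequence is a balanced oscillation over $X_{i(\alpha)}$, with $\varphi=1_{E_\alpha}$. \done

\end{document}
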